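\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumerate,geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{A Sharp Square-Root Law for the Error of the Monge Ansatz in Repulsive Multi-Marginal Optimal Transport on Finite State Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}\footnotesize
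\textbf{Abstract.} On a finite state space the Monge ansatz can fail as soon as there are three marginals. We determine by how much. Consider symmetric optimal transport with $N$ uniform marginals on $\ell$ sites, restricted to plans that spread the particles as evenly as possible, as the optimizers of strongly repulsive costs do. Let $r$ be the distance from $N$ to the nearest multiple of $\ell$, so that $r=N$ when $\ell\geq 2N$. For every cost, the best Monge state misses at most a fraction $C/\sqrt r$ of the correlation energy, where $C$ is an absolute constant. Equivalently, every such plan becomes a convex combination of Monge states when it is mixed with this fraction of the uniform plan. The order is sharp for all $N$ and $\ell$ with $r\geq3$, and the error vanishes for $r\leq2$. We also treat plans with multiply occupied sites. For the Coulomb cost on well-separated sites in a box, the error of the Monge ansatz is $O(N^{5/6})$, uniformly in $\ell\geq2N$.
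\end{quote}

\section{Introduction}

Let $X$ be a set of $\ell\geq2$ sites, $\overline\lambda$ the uniform probability measure on $X$, and $c$ a symmetric function on $X^N$, $N\geq2$. This paper is concerned with the multi-marginal optimal transport (OT) problem
\begin{multline}\label{eq:OT}
\text{Minimize }\int_{X^N}c\,d\gamma\\
\text{over symmetric probability measures $\gamma$ with one-point marginal }\overline\lambda .
\end{multline}
Admissible measures are called \emph{plans}, and they form the symmetric Kantorovich polytope. Problem \eqref{eq:OT} is the equi-mass discretization \cite{CFM} of the OT problem that governs $N$ strongly interacting electrons \cite{BDG,CFK}. A plan is a (symmetrized) \emph{Monge state} if it is the symmetrization of
\begin{equation}\label{eq:Monge}
\frac1\ell\sum_{x\in X}\delta_{T_1(x)}\otimes\dots\otimes\delta_{T_N(x)}
\quad\text{for permutations }T_1,\dots,T_N\text{ of }X .
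\end{equation}
In electronic structure, the restriction to such states is the discrete form of Seidl's ansatz of strictly correlated electrons \cite{Se}.

For $N=2$ the restriction is harmless by Birkhoff's theorem \cite{Bi}. Friesecke \cite{Fr} showed that it fails for $N=\ell=3$, and Friesecke and V\"ogler \cite{FV} restored exactness by freeing the weights $1/\ell$. For the Coulomb cost and atomless marginals, the Monge and Kantorovich infima agree \cite{CD}, although according to the recent preprint \cite{OA} the former need not be attained. On a finite state space the two values can differ. Emami and Pass \cite{EP} observed numerically, for the quadratic cost with distinct marginals, that the difference is small, and they proposed to quantify it rigorously.

Our starting point is V\"ogler's comparison of the Kantorovich polytope with the convex hull of the Monge states \cite{Vo}. Her computations indicate that few extreme points are of Monge type. Nevertheless, on three sites and at the level of two-point marginals, the Monge polytope fills about nine tenths of the volume. She also proves that the optimizers of strongly repulsive pair costs are \emph{balanced}: every site is occupied $\lfloor N/\ell\rfloor$ or $\lceil N/\ell\rceil$ times in every tuple of the support. On three sites there is just one balanced plan, the ``peak'' of the polytope. In general the balanced plans form a high-dimensional face, and \cite{Vo} ends with the question of the validity of Monge's ansatz on this face.

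We determine the worst-case error of the ansatz on this face, up to absolute constants, for all $N$ and $\ell$. Let $E_K$ and $E_M$ be the least costs of a balanced plan and of a balanced Monge state. Let $E_0$ be the cost of the uniform distribution $\gamma_0$ on balanced tuples. We call $E_0-E_K$ the \emph{correlation energy}. With $r=\dist(N,\ell\Z)$, our main result (Theorem \ref{thm:main}) states that $E_M=E_K$ if $r\leq2$, and that otherwise
\begin{equation}\label{eq:main}
E_M-E_K\leq\frac{C_0}{\sqrt r}\,(E_0-E_K)\qquad\text{for every cost }c .
\end{equation}
The constant $C_0$ is absolute, and the order $r^{-1/2}$ is optimal for every pair $(N,\ell)$ with $r\geq3$. The cost need not be pairwise, and no bound on its size or regularity enters. Geometrically, \eqref{eq:main} says that the balanced face, shrunk towards its centre by the factor $1-C_0/\sqrt r$, lies inside the Monge polytope. Thus Monge's ansatz, which is exact for two particles and fails for three, becomes asymptotically exact for many repelling particles.

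\medskip
In Section \ref{sec:defect} we define the Monge defect and state the main theorem. Sections \ref{sec:round} and \ref{sec:upper} contain the upper bounds. We round the coefficients of a plan to integers, leaving a small part of each site vacant, and then fill the vacancies with further configurations. The Beck--Fiala conjecture \cite{BF}, recently proved in \cite{GFL} (see also \cite{KL}), shows that a vacant fraction $O(N^{-1/2})$ suffices when $\ell\geq2N$. By itself this only gives \eqref{eq:main} with $\max c-\min c$ in place of $E_0-E_K$. For the Coulomb cost that bound diverges as the grid is refined. The difficulty is to fill the vacancies exactly, using configurations that on average are not much more expensive than uniformly random ones.

We achieve this by writing the vacancies as a sum of five exchangeable random vectors and a sparse remainder. The summands are dependent, but each can be filled separately, and symmetry forces the filling to be uniform on average. The rounding step combines the digit-by-digit method of Lov\'asz, Spencer and Vesztergombi \cite{LSV} with the coupled Metropolis walks of Altschuler and Tikhomirov \cite{AT}. These walks build on work of Liu, Sah and Sawhney \cite{LSS}, Smirnov and Vershynin \cite{SV}, and Aden-Ali \cite{AA}. The use of a bounded number of dependent summands with product laws was suggested by the solution of Talagrand's convexity problem \cite{HST}. The proofs below do not use the results of \cite{GFL,HST,KL}, and they extend to plans with up to $s$ particles per site.

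In Section \ref{sec:lower} we prove the matching lower bounds. For large $r$ and $\ell\geq4r$ they are attained by pair costs. Section \ref{sec:cons} draws the consequences for strongly repulsive potentials, for the volumes of the reduced polytopes and for the Coulomb cost.

\section{The Monge Defect of a Kantorovich Polytope}\label{sec:defect}

We write $\one_S\in\R^X$ for the indicator vector of $S\subseteq X$, and we put $\one=\one_X$ and $|z|=\sum_xz_x$ for nonnegative $z\in\R^X$. Inequalities between vectors are meant entrywise. The letter $C$ denotes absolute constants that may change from line to line.

Up to order, a tuple in $X^N$ is described by its occupation numbers. These form a \emph{configuration}, that is, a vector $n\in\mathbb N_0^X$ with $|n|=N$. We identify a set $S$ of $N$ sites with the configuration $\one_S$. A plan is then a probability measure on configurations with
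\begin{equation}\label{eq:marg}
\sum_n\gamma(n)\,n=\frac N\ell\,\one .
\end{equation}
By \cite[Theorem 6.1]{FV}, the Monge states are exactly the measures
\begin{equation}\label{eq:list}
\frac1\ell\sum_{\nu=1}^\ell\delta_{n^\nu}\qquad\text{with}\qquad\sum_{\nu=1}^\ell n^\nu=N\one .
\end{equation}
Indeed, the $\ell\times\ell$ matrix $(n^\nu_x)$ has all row and column sums equal to $N$, so it is a sum of $N$ permutation matrices. Note that any list of configurations with sum $N\one$ has length $\ell$.

Let $\K$ be the set of balanced plans and $\M$ the convex hull of the balanced Monge states. Put $r=\dist(N,\ell\Z)\leq\ell/2$. Depending on whether $N\equiv r$ or $N\equiv-r$ modulo $\ell$, the balanced configurations are
\begin{equation}\label{eq:reduce}
\lfloor N/\ell\rfloor\one+\one_S\qquad\text{or}\qquad\lceil N/\ell\rceil\one-\one_S,\qquad\text{where }|S|=r .
\end{equation}
In this parametrization a plan is a random $r$-set that contains each site with probability $r/\ell$, and $\gamma_0$ is the uniform distribution on $r$-sets. A Monge state is a list of $\ell$ such sets that covers each site $r$ times. The cyclic intervals of length $r$ form one such list. Averaging over all relabellings of the sites shows that $\gamma_0\in\M$.

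\begin{defi}[Monge defect]
The Monge defect $\eps(N,\ell)$ is the least $\eps\in[0,1]$ such that
\begin{equation}\label{eq:incl}
(1-\eps)\K+\eps\gamma_0\subseteq\M .
\end{equation}
For $N\leq\ell/2$ and $1\leq s\leq N$, let $\Omega_s$ be the set of configurations with entries at most $s$. We define $\K_s$, $\M_s$ and $\eps_s(N,\ell)$ in the same way from the plans supported in $\Omega_s$, keeping the same $\gamma_0$. In particular $\eps_1=\eps$.
\end{defi}

By \eqref{eq:reduce}, $\eps(N,\ell)=\eps(r,\ell)$ whenever $r\geq2$. The next lemma is a variant of the familiar duality between integrality gaps and convex decompositions \cite{CV}.

\begin{lem}[three descriptions of the defect]\label{lem:dual}
For $\eps\in[0,1]$ the following are equivalent.
\begin{enumerate}[a)]
\item The inclusion \eqref{eq:incl} holds.
\item Every real-valued cost satisfies $E_M-E_K\leq\eps\,(E_0-E_K)$.
\item For every $\gamma\in\K$ there is $\hat\gamma\in\M$ such that $\hat\gamma\leq\eps\gamma_0$ outside the support of $\gamma$.
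\end{enumerate}
The same is true for $\K_s$ and $\M_s$, with the minima taken over these sets.
\end{lem}

\begin{proof}
Clearly a) implies c). Statement b) says that the minimum of each linear functional over $\M$ is at most its minimum over the left side of \eqref{eq:incl}. It therefore implies a) by separation.

Assume c), and let $\gamma\in\K$ be optimal for $c$. The constraint \eqref{eq:marg} already forces total mass one. Linear programming duality thus gives $\varphi\in\R^X$ such that $\tilde c(n)=c(n)-\langle\varphi,n\rangle$ is nonnegative on all allowed configurations and vanishes on the support of $\gamma$. For every $\gamma'\in\K$ we have $\int\tilde c\,d\gamma'=\int c\,d\gamma'-E_K$. Hence
\[
E_M-E_K\leq\int\tilde c\,d\hat\gamma\leq\eps\int\tilde c\,d\gamma_0=\eps\,(E_0-E_K).
\]
The argument for $\K_s$ and $\M_s$ is identical.
\end{proof}

\begin{thm}[square-root law]\label{thm:main}
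There are absolute constants $\kappa_0,C_0>0$ with the following property. Let $N,\ell\geq2$ and $r=\dist(N,\ell\Z)$. If $r\leq2$, then $\eps(N,\ell)=0$. If $r\geq3$, then
\[
\frac{\kappa_0}{\sqrt r}\leq\eps(N,\ell)\leq\min\Big\{\frac{C_0}{\sqrt r},\,1-\kappa_0\Big\}.
\]
\end{thm}

\begin{proof}
For $r\leq1$ the set $\K$ is a point. For $r=2$ and $\gamma\in\K$, consider the matrix with zero diagonal and off-diagonal entries $\frac\ell2\gamma(\{x,y\})$. It is doubly stochastic, so by Birkhoff's theorem it is a convex combination of permutations $T$ without fixed points. Then $\gamma$ is the same combination of the Monge states $\frac1\ell\sum_x\delta_{\{x,T(x)\}}$.

For $r\geq3$ we may assume $N=r\leq\ell/2$. The upper bounds are Theorem \ref{thm:upper} with $s=\eta=1$ and Proposition \ref{prop:uniform}. For bounded $N$ the lower bound is Proposition \ref{prop:div} a). For large $N$ it is Proposition \ref{prop:div} b) if $\ell\leq4N$, and Theorem \ref{thm:lower} a) if $\ell\geq4N$.
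\end{proof}

In Sections \ref{sec:round}--\ref{sec:lower} we assume $2\leq N\leq\ell/2$.

\section{Rounding the Coefficients of a Plan}\label{sec:round}

Fix $1\leq s\leq N$ and an integer $q\geq2$, and put
\begin{equation}\label{eq:L}
L=\Big\lceil10\big(\sqrt{qsN}+qsN^{2/q}\big)\Big\rceil .
\end{equation}
The main case is $s=1$ and $q=4$, where $L=\lceil60\sqrt N\rceil$.

The second assertion of the following lemma is due to Aden-Ali \cite[Lemma 6]{AA}. The first one will ensure that a failed rounding step leaves vacancies and never overfills a site.

\begin{lem}[coupling of three steps]\label{lem:couple}
Let $p_a^+,p_a^-\in[0,\frac13]$ for $a=1,2,3$. There are random variables $\sigma_a\in\{-1,0,1\}$ with $\Prob(\sigma_a=\pm1)=p_a^\pm$ and $|\sigma_1+\sigma_2+\sigma_3|\leq1$. If $p_a^++p_a^-\geq\frac13$ for all $a$, one can achieve $|\sigma_1+\sigma_2+\sigma_3|=1$.
\end{lem}

\begin{proof}
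For the first assertion choose $a$ uniformly modulo $3$. Set $\sigma_a=1$ with probability $3p_a^+$ and $\sigma_{a+1}=-1$ with probability $3p_{a+1}^-$. Let all remaining values be zero.

For the second assertion we may assume, by taking mixtures, that each pair $(p_a^+,p_a^-)$ is one of $(\frac13,0)$, $(0,\frac13)$, $(\frac13,\frac13)$. Let $d$ be the number of pairs of the last kind. If $d\in\{1,2\}$, give mass $d/6$ to one nonconstant vector in $\{\pm1\}^3$ that uses only signs of positive probability. If $d=3$, give mass $\frac14$ to each of $\pm(1,1,-1)$. For each $d\in\{0,1,2,3\}$, the unused parts of the six numbers $p_a^\pm$ are nonnegative and add up to $1+\frac d3-\frac d2=1-\frac d6$. Assign them to the corresponding vectors with a single nonzero entry.
\end{proof}

These couplings depend measurably on the numbers $p_a^\pm$. For $0<h\leq1$ let $\rho_h$ be the probability density on $\R^X$ proportional to
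\[
\prod_{x\in X}\Big(1-\frac{w_x^2}{hL^2}\Big)_+^{2q}.
\]
Given $n\in\Omega_s$, a \emph{step in direction $n$} moves a point $w$ to $w\pm hn$ with probability
\begin{equation}\label{eq:step}
p^\pm(w)=\frac13\min\Big\{1,\frac{\rho_h(w\pm hn)}{\rho_h(w)}\Big\}
\end{equation}
and leaves it in place otherwise. We have $\rho_h(w)p^+(w)=\rho_h(w+hn)p^-(w+hn)$. Consequently, if the initial point has density $\rho_h$, then so does the new point, and the displacement has mean zero. We call $w$ \emph{blocked} if $p^+(w)+p^-(w)<\frac13$. The next estimate uses the curvature criterion of \cite[Lemma 2.5]{AT} with a different density.

\begin{lem}[blocking is rare]\label{lem:block}
Let $n\in\Omega_s$ and let $W$ have density $\rho_h$. Then $W$ is blocked with probability at most $h/(16N^2)$.
\end{lem}

\begin{proof}
Put $y=W/(\sqrt hL)$, $\zeta=\sqrt h\,n/L$ and $g(t)=(1-t)^{-2}+(1+t)^{-2}$. Suppose that $2q\sum_x\zeta_x^2g(y_x)\leq\frac34$. Then $\zeta_x<1-|y_x|$ for all $x$, and
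\begin{align*}
\frac{\rho_h(W+hn)}{\rho_h(W)}\cdot\frac{\rho_h(W-hn)}{\rho_h(W)}
&=\prod_x\Big(1-\frac{\zeta_x^2}{(1-y_x)^2}\Big)^{2q}\Big(1-\frac{\zeta_x^2}{(1+y_x)^2}\Big)^{2q}\\
&\geq1-2q\sum_x\zeta_x^2g(y_x)\geq\frac14 .
\end{align*}
The two ratios then add up to at least one, so $W$ is not blocked. In view of \eqref{eq:L}, blocking therefore implies
\begin{equation}\label{eq:Q}
Q:=\sum_xn_x^2g(y_x)>\frac{3L^2}{8qh}\geq8sN+\frac{64}{h}N^{2/q}\sqrt{qs^3N}.
\end{equation}
The $y_x$ are independent, and $\beta=(1\pm y_x)/2$ has the Beta$(2q+1,2q+1)$ distribution. Hence $\E\beta^{-2q}=\binom{4q+1}{2q}\leq2^{4q}$, which gives $\|g(y_x)\|_{L^q}\leq8$. It follows that $\E Q\leq8sN$. Symmetrization and the inequalities of Khintchine and Minkowski yield
\[
\|Q-\E Q\|_{L^q}\leq2\sqrt q\,\Big(\sum_x64\,n_x^4\Big)^{1/2}\leq16\sqrt{qs^3N}.
\]
By Markov's inequality, \eqref{eq:Q} has probability at most $(h/4)^qN^{-2}\leq h/(16N^2)$.
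\end{proof}

\begin{prop}[structure of the rounding error]\label{prop:round}
Let $n^1,\dots,n^m\in\Omega_s$ and $t_1,\dots,t_m\geq0$ satisfy $\sum_it_in^i\leq N\one$. There are random integers $k_i\geq0$ and random vectors $Y_0,\dots,Y_3,R$ in $\R^X$ such that
\begin{equation}\label{eq:error}
\sum_i(t_i-k_i)\,n^i=Y_0+Y_1+Y_2+Y_3+R
\end{equation}
and the following hold.
\begin{enumerate}[a)]
\item For each $a$, the entries of $Y_a$ are independent and identically distributed (i.i.d.), with values in $[-9L,9L]$.
\item $R\geq0$, and $\E R_x\leq1/(4N)$ for all $x\in X$.
\end{enumerate}
\end{prop}

\begin{proof}
We modify the coefficients $\tau_i$, starting from $\tau_i=t_i$. First round each of them down to a multiple of $2^{-J}$ and put $R=\sum_i(t_i-\tau_i)n^i$. Here $J\geq1$ is so large that $R\leq\one/(16N)$.

Then perform the following stage for $j=J,J-1,\dots,1$, with $h=2^{-j}$. At its beginning all $\tau_i$ are nonnegative multiples of $h$. Let $I_j$ be the set of those $i$ for which $\tau_i/h$ is odd. Draw a point $W_{j,0}$ with density $\rho_h$, independently of the past, and place three walkers there. Go through $i\in I_j$ in increasing order. Each time, let every walker make a step in direction $n^i$, and couple the three steps $\sigma_ahn^i$ by Lemma \ref{lem:couple}, using the second coupling whenever no walker is blocked. With $\sigma=\sigma_1+\sigma_2+\sigma_3$, update as follows:
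\[
\begin{cases}
\tau_i\leftarrow\tau_i+\sigma h&\text{if }\sigma=\pm1,\\
\tau_i\leftarrow\tau_i-h\ \text{ and }\ R\leftarrow R+hn^i&\text{if }\sigma=0 .
\end{cases}
\]
Let $W_{j,1},W_{j,2},W_{j,3}$ be the final positions of the walkers. After the stage all $\tau_i$ are nonnegative multiples of $2h$. After the last stage they are integers $k_i\geq0$.

Each update changes $\sum_i\tau_in^i+R$ by $\sigma hn^i$, which is the total displacement of the walkers. So \eqref{eq:error} holds with
\[
Y_0=3\sum_{j=1}^JW_{j,0},\qquad Y_a=-\sum_{j=1}^JW_{j,a}\quad(a=1,2,3).
\]

Condition on everything that happened before stage $j$. This fixes the sequence of directions used in that stage. Given the whole past, each walker moves according to \eqref{eq:step}. It therefore has conditional density $\rho_h$ throughout the stage. In particular, for fixed $a\in\{0,1,2,3\}$ the vectors $W_{J,a},\dots,W_{1,a}$ are independent, and each has i.i.d.\ entries. Since $\sum_{j\geq1}2^{-j/2}L<3L$, this proves a).

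Under the same conditioning each $\sigma$ has mean zero. Thus $\E\tau_i\leq t_i$ at the beginning of every stage, and $\Prob(i\in I_j)\leq t_i/h$. The value $\sigma=0$ requires a blocked walker. By Lemma \ref{lem:block}, it occurs for the index $i$ in stage $j$ with probability at most
\[
\frac{t_i}h\cdot\frac{3h}{16N^2}=\frac{3t_i}{16N^2}.
\]
We conclude that
\[
\E R_x\leq\frac1{16N}+\sum_{j\geq1}2^{-j}\sum_i\frac{3t_in^i_x}{16N^2}\leq\frac1{4N}.\qedhere
\]
\end{proof}

\section{Upper Bounds on the Monge Defect}\label{sec:upper}

A vector $z\in\mathbb N_0^X$ with $|z|=mN$ and $\max_xz_x\leq m$ is a sum of $m$ sets of size $N$. To see this, order the sites, write down $z_x$ consecutive copies of each $x$, and deal the resulting list cyclically into $m$ piles. No pile receives a site twice. We refer to this procedure as \emph{dealing}. A random vector is \emph{exchangeable} if its law is invariant under permutations of $X$.

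\begin{lem}[filling exchangeable vacancies]\label{lem:fill}
Let $Z$ be an exchangeable random vector in $\{0,\dots,b\}^X$ such that, almost surely, $N$ divides $|Z|$ and $\max_xZ_x\leq2\min_xZ_x$. Then $Z$ is the sum of a random list of $N$-sets in which each set $S$ has expected multiplicity at most $\frac{b\ell}N\gamma_0(S)$.
\end{lem}

\begin{proof}
Since $\ell\geq2N$, we have $|Z|/N\geq2\min_xZ_x\geq\max_xZ_x$. Deal $Z$, using an independent uniformly random order of the sites. The law of the resulting list is invariant under relabelling. So all $N$-sets have the same expected multiplicity. The list has at most $b\ell/N$ members.
\end{proof}

\begin{thm}[upper bound]\label{thm:upper}
Let $2\leq N\leq\ell/2$ and $1\leq s\leq N$. Then
\[
\eps_s(N,\ell)\leq C\sqrt{\frac{s\log N}N},
\]
and if $s\leq N^{1-\eta}$ for some $\eta\in(0,1]$, then
\[
\eps_s(N,\ell)\leq\frac C\eta\sqrt{\frac sN}.
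\]
\end{thm}

\begin{proof}
We show that
\begin{equation}\label{eq:320}
\eps_s(N,\ell)\leq320L/N
\end{equation}
for every $q\geq2$, with $L$ as in \eqref{eq:L}. Since $\eps_s\leq1$, the first bound then follows by taking $q=\max\{2,\lceil\log N\rceil\}$. The second follows by taking $q=\lceil4/\eta\rceil$, for which $N^{2/q}\leq\sqrt{N/s}$.

We may assume $320L<N$. Let $\gamma\in\K_s$ have support $\{n^1,\dots,n^m\}$. We verify condition c) of Lemma \ref{lem:dual}.

\emph{Step 1: the vacancies.} Put $\Lambda=120L+6$ and $t_i=(1-\Lambda/N)\,\ell\,\gamma(n^i)$. By \eqref{eq:marg}, $\sum_it_in^i=(N-\Lambda)\one$. Proposition \ref{prop:round} gives
\begin{equation}\label{eq:vac}
N\one-\sum_ik_in^i=\Lambda\one+Y_0+Y_1+Y_2+Y_3+R .
\end{equation}

\emph{Step 2: integer summands.} Fix $x$ and write $u_0,\dots,u_4$ for the entries of $Y_0,\dots,Y_3,R$ at $x$. Their sum is an integer by \eqref{eq:vac}. Draw $\theta_x$ uniformly from $[0,1)$, independently of everything else, and replace $u_a$ by
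\[
\lfloor\theta_x+u_0+\dots+u_a\rfloor-\lfloor\theta_x+u_0+\dots+u_{a-1}\rfloor .
\]
This preserves the sum. Conditionally on the old values, the new value of $u_a$ is distributed as $\lfloor\theta_x+u_a\rfloor$. It thus equals $\lfloor u_a\rfloor$ or $\lceil u_a\rceil$, has mean $u_a$, and has a law that depends on $u_a$ alone. Doing this independently for all $x$ preserves \eqref{eq:vac} and both properties in Proposition \ref{prop:round}. We may therefore assume that $Y_0,\dots,Y_3$ and $R$ have integer entries.

\emph{Step 3: the four large summands.} For $a=0,\dots,3$ let $e_a\in\{0,\dots,N-1\}$ be the residue of $|30L\one+Y_a|$ modulo $N$. Choose sets $F_a\subseteq X$ of size $e_a$, uniformly and conditionally independently, and put
\[
Z_a=30L\one+Y_a-\one_{F_a}.
\]
This vector is exchangeable, its entries lie in $[21L-1,39L]$, and $N$ divides $|Z_a|$. So Lemma \ref{lem:fill} applies with $b=39L$.

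\emph{Step 4: the remainder.} Let $G_1$ be the event $(N-1)|R|\leq\ell$. Since $\E|R|\leq\ell/(4N)$, it fails with probability at most $\frac14$. On $G_1$, let $x_1,\dots,x_{|R|}$ be a list containing each site $x$ exactly $R_x$ times. Choose pairwise disjoint sets $U_1,\dots,U_{|R|}\subseteq X$ of size $N-1$, uniformly and conditionally independently of the $F_a$. Let $U$ be their union.

Let $G\subseteq G_1$ be the event that, in addition, $x_j\notin U_j$ for all $j$. Then $\Prob(G_1\setminus G)\leq\E|R|\,(N-1)/\ell\leq\frac14$, so $\Prob(G)\geq\frac12$. The expected multiplicity of a given $N$-set $S$ among the sets $U_j\cup\{x_j\}$ is at most
\begin{equation}\label{eq:special}
\sum_{x\in S}\E R_x\binom\ell{N-1}^{-1}\leq\frac14\binom\ell{N-1}^{-1}\leq\frac\ell N\,\gamma_0(S).
\end{equation}

\emph{Step 5: the last summand.} Define
\[
Z_4=6\cdot\one+\sum_{a=0}^3\one_{F_a}-\one_U\quad\text{on }G_1,\qquad Z_4=0\quad\text{otherwise.}
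\]
This vector is exchangeable, even conditionally on $Y_0,\dots,Y_3,R$. On $G_1$ its entries lie in $[5,10]$, and \eqref{eq:vac} becomes
\begin{equation}\label{eq:total}
N\one=\sum_ik_in^i+\sum_{a=0}^4Z_a+\sum_j\big(\one_{U_j}+\one_{\{x_j\}}\big).
\end{equation}
Summing over the sites shows that $N$ divides $|Z_4|$. So Lemma \ref{lem:fill} applies to $Z_4$ with $b=10$.

\emph{Step 6: the Monge state.} Decompose $Z_0,\dots,Z_4$ by Lemma \ref{lem:fill}. On $G$, identity \eqref{eq:total} then writes $N\one$ as a sum of configurations in $\Omega_s$. By \eqref{eq:list} it defines a random Monge state $\Gamma$. Put $\hat\gamma=\E[\Gamma\mid G]\in\M_s$. Multiplicities are nonnegative, so conditioning on $G$ at most doubles their expectations. Outside the support of $\gamma$, Lemma \ref{lem:fill} and \eqref{eq:special} give
\[
\hat\gamma\leq\frac2\ell\cdot\frac\ell N\,(4\cdot39L+10+1)\,\gamma_0\leq\frac{320L}N\,\gamma_0 .
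\]
This proves \eqref{eq:320}.
\end{proof}

For $s=1$ the proof gives $C_0=2\cdot10^4$, a value we have not tried to optimize. Theorem \ref{thm:upper} is thus informative only for large $N$. The next result shows that Monge states recover a fixed share of the correlation energy for all $N$ and $\ell$.

\begin{prop}[uniform bound]\label{prop:uniform}
The supremum of $\eps(N,\ell)$ over all $2\leq N\leq\ell/2$ is less than one.
\end{prop}

\begin{proof}
By Theorem \ref{thm:upper} it suffices to treat a fixed $N$. We show that $\eps(N,\ell)<1$ for each $\ell$, and that $\limsup_{\ell\to\infty}\eps(N,\ell)<1$.

Suppose that a cost $c$ has the same integral for all balanced Monge states. Any two $N$-sets $S,S'$ can be completed to such a state by dealing $N\one-\one_S-\one_{S'}$, because $2\leq N\leq\ell-2$. Hence $c(S)+c(S')$ depends only on $\one_S+\one_{S'}$. It follows that $c(U\cup\{x\})-c(U\cup\{y\})$ is the same for all $(N-1)$-sets $U$ avoiding $x$ and $y$. Since some $U$ avoids any three given sites, this difference has the form $\varphi_x-\varphi_y$. Thus $c(S)-\sum_{x\in S}\varphi_x$ is constant, and $c$ has the same integral for all plans in $\K$. So $\M$ and $\K$ have the same affine hull. The average of all balanced Monge states lies in the relative interior of $\M$, and it equals $\gamma_0$ by symmetry. Therefore $\eps(N,\ell)<1$.

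Now let $\ell\to\infty$. All error terms below are uniform in $\gamma\in\K$ and in $S$. Put $\theta=1/(4N^2)$ and $m=\lfloor\theta\ell\rfloor$. Draw $m$ independent tuples from $\gamma$, regarded as a symmetric measure on $X^N$. Keep a tuple if no other tuple agrees with it in any position. Let $A_i$ be the set of sites that do not occur in position $i$ of a kept tuple. The sets $A_1,\dots,A_N$ have a common size $a\geq\ell-m$, and together with the kept tuples they cover each site $N$ times.

Order each $A_i$ independently at random and cut off $\lfloor a/N\rfloor$ consecutive $N$-sets. From the leftover sites form fewer than $N$ further tuples, the $k$-th of which takes the $k$-th leftover site of each $A_i$. Each such tuple is conditionally uniform on $A_1\times\dots\times A_N$. With probability $1-o(1)$ none of them repeats a site, and then we obtain a balanced Monge state. Let $\hat\gamma$ be its conditional expectation on this event. The leftover tuples contribute $O(\gamma_0(S)/\ell)$ to $\hat\gamma(S)$.

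Fix $i$ and an $N$-set $S$. Consider, for each of the $m$ tuples, the event that it is kept and is the only one whose $i$-th entry lies in $S$. These events are disjoint, and each entry of each tuple is uniform on $X$. Hence
\[
\Prob(S\not\subseteq A_i)\geq m\,\frac N\ell\,(1-2N\theta)=N\theta-\frac\theta2-o(1).
\]
Given $A_i\supseteq S$, the set $S$ is cut off from $A_i$ with probability at most
\[
\binom{a-1}{N-1}^{-1}\leq(1+o(1))\,(1-\theta)^{1-N}\,\frac\ell N\,\gamma_0(S).
\]
Summing over $i$ and dividing by $\ell$, we find for $S$ outside the support of $\gamma$ that
\[
\frac{\hat\gamma(S)}{\gamma_0(S)}\leq\frac{1-(N-1)\theta-\theta/2}{1-(N-1)\theta}+o(1)\leq1-\frac\theta2+o(1).
\]
Lemma \ref{lem:dual} completes the proof.
\end{proof}

\section{Lower Bounds on the Monge Defect}\label{sec:lower}

By Lemma \ref{lem:dual}, a cost with $E_K=0<E_M$ gives $\eps\geq E_M/E_0$. We use two simple ways of building plans.

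First, suppose that $X$ is partitioned into blocks $B$, each carrying a plan with uniform marginal on $B$. Mixing these plans with weights $|B|/\ell$ gives a plan on $X$.

Second, let $A\subseteq B$ be nonempty and let $h$ be an integer such that
\begin{equation}\label{eq:twotype}
|B\setminus A|\geq N,\qquad N|A|/|B|\leq h\leq\min\{|A|,N\}.
\end{equation}
Then $B$ carries a plan supported on $N$-sets that meet $A$ in $0$ or $h$ sites. It is obtained by mixing the uniform distributions on these two kinds of sets, with weight $N|A|/(h|B|)$ on the second.

\begin{prop}[obstructions from divisibility]\label{prop:div}\
\begin{enumerate}[a)]
\item If $3\leq N\leq\ell/2$, then $\eps(N,\ell)\geq1/(4N^2)$.
\item If $N$ is sufficiently large and $2N\leq\ell\leq4N$, then $\eps(N,\ell)\geq1/(180\sqrt N)$.
\end{enumerate}
\end{prop}

\begin{proof}
a) Partition $X$ into $\lfloor\ell/(2N)\rfloor\geq\ell/(4N)$ blocks of size at least $2N$. In each block choose a set $A$ of size $N$. Let $c(S)$ be the number of these sets with $|S\cap A|\notin\{0,N-1\}$. Then $E_0\leq N$, and $E_K=0$ by \eqref{eq:twotype} with $h=N-1$. In a Monge state, the sizes of the intersections with a fixed $A$ add up to $N^2$, which is not divisible by $N-1$. So each block contributes at least $1/\ell$ to the cost, and $E_M\geq1/(4N)$.

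b) Put $p=N/\ell\in[\frac14,\frac12]$ and choose $A\subseteq X$ of size $a=\lfloor N/(17p^2)\rfloor\leq N$. For $h_1=\lfloor2pa\rfloor$ and $h_2=h_1-1$ we have
\[
\frac{Na}{h_2}-\frac{Na}{h_1}=\frac{Na}{h_1h_2}=\frac{17}4+O(1/N).
\]
For large $N$, some $h\in\{h_1,h_2\}$ therefore satisfies $\dist(Na/h,\frac12\Z)\geq\frac19$. Moreover $h\geq N/5$, $|pa-h/2|\leq1$, and \eqref{eq:twotype} holds with $B=X$. The cost
\[
c(S)=\dist\big(|S\cap A|,\tfrac h2\Z\big)
\]
thus has $E_K=0$. Under $\gamma_0$, the number $|S\cap A|$ has mean $pa$ and variance at most $N/4$, so $E_0\leq\sqrt N/2+1\leq\sqrt N$. In a Monge state the numbers $|S\cap A|$ add up to $Na$. By the triangle inequality,
\[
E_M\geq\frac1\ell\dist\big(Na,\tfrac h2\Z\big)\geq\frac h{9\ell}\geq\frac1{180}.\qedhere
\]
\end{proof}

For larger $\ell$ we need a block that carries of the order of $N$ obstructions at once. We also want a quadratic function to detect them.

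\begin{lem}[a rigid block]\label{lem:rigid}
There are absolute constants $\kappa>0$ and $N_0$ such that, for $N\geq N_0$, a set $B$ of $3N$ sites has $N$-subsets $S_1,\dots,S_m$, $m\geq1$, with the following properties.
\begin{enumerate}[a)]
\item All sites lie in the same number of these sets.
\item $\big\|N\one_B-\sum_ik_i\one_{S_i}\big\|_1\geq\kappa N^{3/2}$ for all $k\in\Z^m$.
\item Let $H_B$ be the linear span of the $\one_{S_i}$. For each $S\subseteq B$ with $|S|\leq N$ there is $S'\in\{\emptyset,S_1,\dots,S_m\}$ such that the Euclidean distance satisfies $\dist(\one_S,H_B)^2\geq\kappa\,|S\triangle S'|$.
\end{enumerate}
\end{lem}

\begin{proof}
The construction is random, and its analysis follows the small-ball method of \cite{KM}. Let $T$ be a large integer, to be fixed below, and take $N_0$ large in terms of $T$. Put $D=\lfloor N/(T+\frac12)\rfloor$ and $m=3D$. Let $\xi$ be uniformly distributed on
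\[
\Sigma=\Big\{\xi\in\{0,1\}^m:\sum_i\xi_i=D\Big\}.
\]
We write $\|\cdot\|$ for the corresponding $L^2$ norm. Let $\mathcal F$ be the space of functions $f(\xi)=\sum_i\alpha_i\xi_i$ on $\Sigma$. It contains the constants, and hence the set $\mathcal D$ consisting of $0$, $1$ and all $\xi_i$ and $1-\xi_i$. Put
\[
\phi_f(\xi)=\dist(f(\xi),\{0,1\}),\qquad\Delta(f)=\min_{g\in\mathcal D}\|f-g\| .
\]

\emph{Step 1: one random point.} If $\bar\alpha$ is the mean of the $\alpha_i$, then
\begin{equation}\label{eq:norm}
\|f\|^2=D^2\bar\alpha^2+\frac29\cdot\frac m{m-1}\sum_i(\alpha_i-\bar\alpha)^2\geq\frac29\sum_i\alpha_i^2 .
\end{equation}
One can sample $\xi$ by splitting the indices into triples at random and selecting one index from each triple independently. Given the triples, $f$ still has mean $D\bar\alpha$. Hoeffding's lemma yields
\[
\E\,e^{f-\E f}\leq\exp\Big(\frac14\sum_i(\alpha_i-\bar\alpha)^2\Big)\leq\exp\Big(\frac98\|f\|^2\Big)\qquad(f\in\mathcal F).
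\]
Thus each $f\in\mathcal F$ is subgaussian with constant $C\|f\|$. In particular $\|f\|_{L^4}\leq C\|f\|$.

We use Filmus's version of the Friedgut--Kalai--Naor theorem \cite[Theorem 3.1]{Fi} at density $\frac13$. It states that for $D\geq2$, $F:\Sigma\to\{0,1\}$ and $f\in\mathcal F$ there is $g\in\mathcal D$ with $\|F-g\|\leq C\|F-f\|$, provided that $\|F-f\|$ is below an absolute constant. Above that constant the same conclusion holds with $g=0$. Taking for $F$ the rounding of $f$ to $\{0,1\}$, we obtain $\Delta(f)\leq C\|\phi_f\|$. Conversely, $\phi_f\leq|f-g|$ for all $g\in\mathcal D$, so $\|\phi_f\|_{L^4}\leq C\Delta(f)$. The Paley--Zygmund inequality, applied to $f^2$ and $\phi_f^2$, now gives an absolute $\kappa_1>0$ such that
\begin{equation}\label{eq:ball}
\Prob\big(|f|\geq\kappa_1\|f\|\big)\geq2\kappa_1,\qquad\Prob\big(\phi_f\geq\kappa_1\Delta(f)\big)\geq2\kappa_1\qquad(f\in\mathcal F).
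\end{equation}

\emph{Step 2: the sample.} Take $N$ independent uniform ordered partitions of $\{1,\dots,m\}$ into three parts of size $D$. Index the $3N$ parts by the sites $x\in B$, and let $\xi^x\in\Sigma$ be their indicator vectors. The first parts form an i.i.d.\ sample of size $N$ from $\Sigma$, and so do the second and the third parts.

The events in \eqref{eq:ball} are Boolean combinations of at most four half-spaces in $\R^m$. They thus form a class of VC dimension at most $Cm$. For such a class, the largest deviation of the empirical frequencies from the probabilities has expectation at most $C\sqrt{m/N}$ \cite[Theorem 8.3.23]{Ve}. Since $m/N\leq3/T$, we can fix $T\geq3$ so that, for the first sample, this deviation is at most $\kappa_1$ with probability at least $\frac34$. In that case
\begin{equation}\label{eq:below}
\sum_{x\in B}|f(\xi^x)|\geq\kappa_1^2N\|f\|,\qquad\sum_{x\in B}\phi_f(\xi^x)^2\geq\kappa_1^3N\Delta(f)^2\qquad(f\in\mathcal F).
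\end{equation}
Next, consider a matrix with $N$ independent centred isotropic rows of dimension at most $N$, whose subgaussian constant is bounded absolutely. With probability at least $\frac{11}{12}$ its norm is at most $C\sqrt N$ \cite[Theorem 4.6.1]{Ve}. We apply this to each of the three samples, evaluating an orthonormal basis of the mean-zero functions in $\mathcal F$. Adding back the constants, we find that with probability at least $\frac34$,
\begin{equation}\label{eq:above}
\sum_{x\in B}f(\xi^x)^2\leq CN\|f\|^2\qquad(f\in\mathcal F).
\end{equation}
Fix an outcome for which \eqref{eq:below} and \eqref{eq:above} hold.

\emph{Step 3: the sets.} Put $S_i=\{x\in B:\xi^x_i=1\}$. Each $S_i$ has $N$ elements, and each site lies in $D$ of these sets. This is a).

The vector in b) has the entries $f(\xi^x)$, where $f$ has the coefficients $\alpha_i=N/D-k_i$. Since $N/D\to T+\frac12$, we have $|\alpha_i|\geq\frac14$ for $N\geq N_0$. By \eqref{eq:norm}, $\|f\|^2\geq m/72\geq N/(72T)$. So b) follows from \eqref{eq:below}.

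For c), put $d=\dist(\one_S,H_B)$ and write the nearest point of $H_B$ as $(f(\xi^x))_x$ with $f\in\mathcal F$. By \eqref{eq:below}, $d^2\geq\kappa_1^3N\|f-g\|^2$ for some $g\in\mathcal D$. Let $S'=\{x:g(\xi^x)=1\}$. By \eqref{eq:above},
\[
|S\triangle S'|\leq2d^2+2\sum_{x\in B}(f-g)(\xi^x)^2\leq Cd^2 .
\]
If $g=0$ or $g=\xi_i$, we are done. Otherwise $|S'|\geq2N$, so $|S\triangle S'|\geq N\geq|S|$, and we may replace $S'$ by $\emptyset$.
\end{proof}

\begin{thm}[lower bound]\label{thm:lower}\
\begin{enumerate}[a)]
\item Let $N\geq N_0$ and $\ell\geq4N$. There is a pair cost $c=\sum_{i<j}v(x_i,x_j)$, with $v$ symmetric, such that $0\leq c\leq1$ on $N$-sets, $E_K=0$ and $E_M\geq\kappa^2/(7\sqrt N)$.
\item Let $s\geq2$ divide $N$, and let $N/s\geq N_0$ and $\ell\geq2N$. Then $\eps_s(N,\ell)\geq\frac\kappa7\sqrt{s/N}$.
\end{enumerate}
\end{thm}

\begin{proof}
a) Partition $X$ into $b=\lfloor(\ell-N)/(3N)\rfloor\geq\ell/(7N)$ copies $B$ of the rigid block and one further block $B_0$ with at least $N$ sites. Define
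\[
c(S)=\frac1N\sum_{B\neq B_0}\dist(\one_{S\cap B},H_B)^2\in[0,1].
\]
This has the form $\sum_{x,y\in S}P_{xy}$ with a symmetric matrix $P$. It is therefore the pair cost with $v(x,y)=2P_{xy}+(P_{xx}+P_{yy})/(N-1)$. It vanishes on the sets $S_i$ of each rigid block and on all $N$-subsets of $B_0$. So $E_K=0$ by Lemma \ref{lem:rigid} a).

Let $S^1,\dots,S^\ell$ be the sets of a balanced Monge state, and fix a rigid block $B$. Apply Lemma \ref{lem:rigid} c) to each $S^\nu\cap B$, and let $k_i$ count how often $S'=S_i$. Since $\sum_\nu\one_{S^\nu\cap B}=N\one_B$, the triangle inequality and Lemma \ref{lem:rigid} b) give
\[
\sum_\nu\dist(\one_{S^\nu\cap B},H_B)^2\geq\kappa\,\Big\|N\one_B-\sum_ik_i\one_{S_i}\Big\|_1\geq\kappa^2N^{3/2}.
\]
Hence $E_M\geq b\kappa^2N^{3/2}/(N\ell)\geq\kappa^2/(7\sqrt N)$.

b) Use the same partition with $N'=N/s$ in place of $N$, which is possible since $\ell\geq4N'$. Let $c$ vanish on the configurations $s\one_S$ for which $S$ is one of the sets $S_i$ of a rigid block or an $N'$-subset of $B_0$. Let $c=1$ on all other configurations. Then $E_K=0$ and $E_0\leq1$. Consider any Monge state. By Lemma \ref{lem:rigid} b), its configurations of cost one place at least $s\kappa N'^{3/2}$ particles in each rigid block. There are thus at least $bs\kappa N'^{3/2}/N\geq\kappa\ell/(7\sqrt{N'})$ of them.
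\end{proof}

This completes the proof of Theorem \ref{thm:main}. Part b) also shows that the order $\sqrt{s/N}$ in Theorem \ref{thm:upper} is optimal. In particular, the defect need not tend to zero if a site may hold a fixed fraction of the particles.

\section{Consequences for Repulsive Costs and Reduced Polytopes}\label{sec:cons}

We return to arbitrary $N,\ell\geq2$. Let $v_{\max}$ and $v_{\min}$ be the extreme off-diagonal values of a symmetric pair potential $v$. We call $v$ \emph{strongly repulsive} if it is constant on the diagonal, with a value greater than $v_{\max}+N^{\ell+1}\ell\,(v_{\max}-v_{\min})$. By \cite[Theorem 5.2]{Vo}, all optimizers of \eqref{eq:OT} are then balanced.

\begin{coro}[repulsive costs]\label{cor:rep}
Let $r\geq3$. Suppose that $c$ is finite on balanced configurations and that \eqref{eq:OT} has a balanced optimizer, as is the case for strongly repulsive potentials. Then the minimum over all Monge states exceeds the minimum in \eqref{eq:OT} by at most
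\[
\min\{C_0/\sqrt r,\,1-\kappa_0\}\,(E_0-E_K).
\]
If $r\geq N_0$ and $\ell\geq4r$, there is a strongly repulsive potential for which the excess is at least $\frac{\kappa^2}{7\sqrt r}(E_0-E_K)>0$.
\end{coro}

\begin{proof}
The first assertion follows from Theorem \ref{thm:main} and Lemma \ref{lem:dual}. For the second, take the cost of Theorem \ref{thm:lower} a) for $r$ particles. By \eqref{eq:reduce} it is a quadratic polynomial in the occupation numbers $n$. A pair cost reads $\frac12\sum_{x,y}v(x,y)n_xn_y-\frac12\sum_xv(x,x)n_x$, and the potential $(\varphi_x+\varphi_y)/(N-1)$ produces the cost $\langle\varphi,n\rangle$. Hence every quadratic polynomial is a pair cost on $\{|n|=N\}$.

Now replace the diagonal values of the potential by one large constant. For each $x$, the integral of $\binom{n_x}2$ is the same for all balanced plans, so the differences between $E_K$, $E_M$ and $E_0$ do not change. By convexity, the integral of $\sum_x\binom{n_x}2$ is strictly larger for every unbalanced plan. As there are finitely many Monge states, the optimal ones are balanced once the constant is large enough.
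\end{proof}

The inclusion \eqref{eq:incl} is preserved by linear maps. This gives a counterpart, for the balanced face and for all $N$ and $\ell$, of the volume comparison on three sites in \cite[Section 4]{Vo}.

\begin{coro}[volumes of reduced polytopes]
Let $r\geq3$, let $M_k$ be the $k$-point marginal map, and let $d\geq1$ be the dimension of $M_k\K$. Then
\[
\left(\frac{\operatorname{vol}_d(M_k\M)}{\operatorname{vol}_d(M_k\K)}\right)^{1/d}\geq\max\Big\{1-\frac{C_0}{\sqrt r},\,\kappa_0\Big\}.
\]
\end{coro}

\begin{proof}
The polytope $M_k\M\subseteq M_k\K$ contains a translate of $(1-\eps(N,\ell))M_k\K$.
\end{proof}

For the Coulomb cost, the correlation energy is controlled by an inequality of Lieb--Oxford type \cite{LO}. We derive the version we need by Onsager's smearing argument \cite{On}.

\begin{coro}[Coulomb cost]\label{cor:coulomb}
Let $X\subset\R^3$ consist of $\ell\geq2N$ sites with mutual distances at least $\delta>0$, and let $c=\sum_{i<j}|x_i-x_j|^{-1}$. The Monge and Kantorovich minima satisfy
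\[
0\leq E_M-E_K\leq\frac{C\,N^{5/6}}{\delta\,\ell^{1/3}} .
\]
\end{coro}

\begin{proof}
The plans of finite cost are exactly the balanced ones. Put $p=N/\ell$ and $R=\delta(\ell/N)^{1/3}\geq\delta$. Let $w(x,y)$ be the Coulomb interaction of two unit charges spread uniformly over the spheres of radius $R$ about $x$ and $y$. This kernel is positive semidefinite, and $w(x,x)=1/R$. By Newton's theorem, $0\leq w(x,y)\leq|x-y|^{-1}$, with equality on the right if $|x-y|\geq2R$. Jensen's inequality and \eqref{eq:marg} give
\[
2E_K\geq p^2\sum_{x,y}w(x,y)-\frac NR,\qquad\text{while}\qquad2E_0\leq p^2\sum_{x\neq y}\frac1{|x-y|}.
\]
The open balls of radius $\delta/2$ about the sites are disjoint. By the mean value property, for each $x$,
\[
\sum_{y:\,0<|x-y|<2R}\frac1{|x-y|}\leq\frac6{\pi\delta^3}\int_{|z|\leq3R}\frac{dz}{|z|}=\frac{108R^2}{\delta^3}.
\]
Hence $2(E_0-E_K)\leq108\,p^2\ell R^2/\delta^3+N/R=109\,N^{4/3}/(\delta\ell^{1/3})$. The claim follows from \eqref{eq:main} with $r=N$.
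\end{proof}

For a grid in the unit cube, $\delta$ is of order $\ell^{-1/3}$ and the total energy is of order $N^2$. The error of the Monge ansatz per electron is then $O(N^{-1/6})$. This holds for arbitrarily fine grids, and also with only two sites per electron.

\begin{rem}
We add two observations on the closing discussion of \cite{Vo}.
\begin{enumerate}[1)]
\item It is suspected there that all balanced extreme points are of Monge type for $\ell=4$ and $\ell=5$. This is true, since $r\leq2$ in these cases. By Theorem \ref{thm:main}, the condition $r\leq2$ is also necessary for this property.
\item For pair costs, some restriction such as $\ell\geq4r$ is needed in the lower bound. If $\ell=2r$, passing to complements in \eqref{eq:reduce} does not change the two-point marginal of a balanced plan. That marginal is therefore represented by a mixture of the Monge states $\frac12(\delta_S+\delta_{X\setminus S})$, and $E_M=E_K$ for every pair cost. Consider in particular the non-Monge extreme point for $N=3$, $\ell=6$ from \cite[Section 5]{Vo}, which is supported on the sets $123$, $145$, $246$, $356$. Its two-point marginal is an average of four distinct two-point marginals of Monge states, so it is not extremal in the reduced polytope.
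\end{enumerate}
\end{rem}

Several questions remain open. We do not know the order of the defect for pair costs in the range $2r<\ell<4r$, nor whether the logarithm in Theorem \ref{thm:upper} can be removed when $s$ is close to $N$. The exponent $5/6$ in Corollary \ref{cor:coulomb} comes from a bound that holds for all costs, and the geometry of $\R^3$ may allow a smaller one. Finally, it would be interesting to know whether $\sqrt N\sup_{\ell\geq2N}\eps(N,\ell)$ converges as $N\to\infty$, and to what value.

\end{document}
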